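# Where Do $L^0$ and $L^1$ Come From? (Layer-wise Smoothness and Loss Guarantees for Gluon on Transformers)

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of Gluon, which covers Muon and Scion, assumes that the training loss is layer-wise $(L^0,L^1)$-smooth and concludes that gradients become small. We prove a coupled form of this assumption for multi-layer causal softmax transformers, in a spectral-norm ball around a random initialization, and identify both constants.

Take a network of width $m$, any text distribution, and any lookup rule with $s$ entries, where $s$ may be almost $m^2$. Then $L^0$ is proportional to the error rate of the rule, and $L^1$ to $\sqrt{1+s/m}$. With the constant radius $1/L^1$, Gluon matches the error of the rule up to a constant factor, at rate $(1+s/m)/K$. With momentum and minibatches, its last iterate matches the population cross-entropy of log-linear table models, including $n$-gram models. The network need not be overparameterized, and the text need not be random, separated or noiseless.

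## 1 Introduction

Muon [13] and Scion [21] move each weight matrix a prescribed distance in the direction returned by a linear minimization oracle (LMO). Riabinin, Shulgin, Gruntkowska and Richtárik [22] unified these methods as Gluon and analyzed them under layer-wise $(L^0,L^1)$-smoothness. They fitted the constants on a NanoGPT run, found $L^0\approx0$, and derived constant radii of size $1/L^1$.

This leaves two questions. Does the loss of a transformer satisfy such a condition, and what determines the constants? How good is the language model that Gluon returns?

> **Algorithm 1: Gluon with radius $t$ and momentum $\beta\in[0,1)$.**
> Start from $X^0=[X^0_1,\dots,X^0_p]$ and $M^{-1}=0$. For $k=0,\dots,K-1$:
> 1. Compute the average gradient $g^k$ at $X^k$ over $B$ fresh independent samples.
> 2. Set $M^k=\beta M^{k-1}+(1-\beta)g^k$.
> 3. For each layer $i$, choose $X_i^{k+1}\in\arg\min\{\langle M_i^k,X_i\rangle:\|X_i-X_i^k\|_{(i)}\le t\}$.
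>
> *Deterministic Gluon* uses $M^k=\nabla f(X^k)$.

We study next-token prediction,
$$\min_X\ f(X):=\mathbb E_{(c,y)\sim\mathcal D}\big[-\log\pi_c(X)_y\big],$$
where $c$ is a context, $y$ is the next token, and $\pi_c(X)$ is the predicted distribution. We also use the error rate of a token sampled from the model,
$$\mathcal E(X):=\mathbb E_{(c,y)\sim\mathcal D}\big[1-\pi_c(X)_y\big].$$
Write $\|X\|:=\max_i\|X_i\|_{(i)}$. Its dual norm is $\|G\|_\star=\sum_i\|G_i\|_{(i)\star}$.

Our answers come from one construction. A perturbation of a single weight matrix, of spectral norm about $\sqrt{1+s/m}$, writes a table with $s$ entries into the linearized output of the network. By duality, the nuclear norm of that layer's gradient is large whenever the model is much worse than the table. The curvature of cross-entropy is controlled by $\mathcal E$. Together these facts give an $(L^0,L^1)$ inequality.

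## 2 Theory vs. transformers

### 2.1 A hypothesis that has not been derived

Extending Zhang et al. [30], Assumption 1 of [22] requires
$$\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\big(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\big)\|X_i-Y_i\|_{(i)}.\tag{1}$$
Smirnova and Kravatskiy [24] point out that (1), imposed on all pairs, makes $f$ separable across layers. Gradients of ReLU networks are also discontinuous. We therefore put $\|X-Y\|$ on the right and exclude distances much shorter than one step. Neither change affects a pair of iterates in which every layer moves by the same radius $1/L^1$.

Large et al. [16] and Xu et al. [28] derive uniform smoothness bounds from the architecture. Such bounds do not say when curvature is proportional to the gradient. Davis and Drusvyatskiy [7] compare spectral and Euclidean steps, also for transformers, through the nuclear rank of the gradient. They prove that this rank is large in random-feature models.

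### 2.2 Guarantees on the loss

Global convergence results for networks typically need more parameters than data. Zou and Gu [31], improving [1], need width $\tilde\Omega(n^8)$ for $n$ separated points. Bombari et al. [2] reach width $\tilde\Omega(\sqrt n)$ for smooth activations and random inputs. Wu et al. [27] treat shallow overparameterized transformers.

For Muon, Roy and Chakraborty [23] bound the full-batch training loss of overparameterized two-layer ReLU networks. Other results concern matrix factorization [18], linear classifiers [9] and linear associative memories [14]. We know of no earlier bound on the population loss of a multi-layer transformer trained by an LMO method on an arbitrary distribution.

We use several earlier ideas:

- Output scaling and centering are from [5], and counting changed ReLU gates is from [1].
- Comparison with a direction in the tangent model is from [4, 12].
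- Controlling both gradient and curvature by $\mathcal E$ appears for linear classifiers in [9].
- Hermite polynomials are used for memorization in [3, 6, 20].
- Our patterns are a form of color refinement [19], and our momentum estimate follows [8].

The main new step is a storage construction in the tangent space of a random transformer, with control of its *spectral norm* and of its effect on *every* context, including those outside the table.

## 3 Contributions

⋄ **A derivation of the smoothness model.** Theorem 1 expresses $L^0$ and $L^1$ through the error rate and size of a lookup rule. If the rule makes no errors, then $L^0=0$.

⋄ **A loss guarantee at the radius $1/L^1$.** Theorem 2 gives the rate $(1+s/m)/K$ for tables with up to nearly $m^2$ entries. The gradient inequality behind it is sharp. For $s\ge m$, its Euclidean counterpart loses a factor $\sqrt m$ (Proposition 3).

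⋄ **An oracle inequality for stochastic Gluon.** Theorem 4 bounds the population cross-entropy of the last iterate, with constant radius and momentum. It assumes neither smoothness nor a variance bound.

| Result | Model | Assumption | Conclusion |
|---|---|---|---|
| [22] | abstract | inequality (1) | small gradient |
| [31] | deep ReLU network | separated data, width $\tilde\Omega(n^8)$ | training loss |
| [2] | deep smooth network | random data, width $\tilde\Omega(\sqrt n)$ | training loss |
| [23] | two-layer ReLU network | overparameterization | training loss |
| **Theorems 2, 4** | transformer | any distribution, width $\tilde\Omega(\sqrt s)$ | population loss against an $s$-entry table |

## 4 Main theory and results

### 4.1 The transformer

The vocabulary has $V\ge2$ tokens. Every context begins with a start token that occurs nowhere else in it. Let $\mathcal C$ be a prefix-closed set of $N$ contexts containing those in the support of $\mathcal D$. For contexts of length at most $T$, we can always take $N\le V^T$.

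The network has width $m$, $d\ge2$ blocks and $H$ heads. Block $l$ has attention window $w_l$, and $\mathcal W_l(c)$ denotes the $\min(w_l,|c|)$ longest prefixes of $c$. The choice $w_l=T$ is full causal attention. Put $\bar x=x/\|x\|_2$ and $\phi(x)=\max(x,0)$. The stream $x_c^0$ is the row of $E\in\mathbb R^{V\times m}$ indexed by the last token of $c$, and
$$
\begin{aligned}
a_c^l&=\bigoplus_{h=1}^H\ \sum_{c'\in\mathcal W_l(c)}\operatorname{softmax}_{c'}\!\Big(H\big\langle W^Q_{l,h}\bar x_c^{l-1},W^K_{l,h}\bar x_{c'}^{l-1}\big\rangle\Big)\,W^V_{l,h}\bar x_{c'}^{l-1},\\
r_c^l&=x_c^{l-1}+W_l^O\bar a_c^l,\\
x_c^l&=r_c^l+W_l^{\rm dn}\phi(W_l^{\rm up}\bar r_c^l).
\end{aligned}
$$
The six matrices of a block are $m\times m$, and the index $h$ selects $m/H$ rows. With a head $A\in\mathbb R^{V\times m}$ and a multiplier $\alpha>0$, set
$$F_c(X)=A\bar x_c^d,\qquad z_c(X)=\alpha\big(F_c(X)-F_c(X^0)\big),\qquad\pi_c=\operatorname{softmax}(z_c).$$

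The queries $W^Q_l$ start at zero, as suggested in [29]. All other entries start independent $\mathcal N(0,1/m)$. All $p=6d+2$ matrices are trained. The block matrices carry the spectral norm, and $E$ and $A$ carry the norm $\sqrt m\max_{v,b}|X_{vb}|$. This gives Scion's orthogonalized and sign updates. Gradients are computed by backpropagation with $\phi'(0)=0$.

### 4.2 Tables and examples

Define the *patterns* of a context recursively. Let $\sigma^0(c)$ be its last token, and put
$$\sigma^l(c)=\big(\sigma^{l-1}(c),P_c^l\big),$$
where $P_c^l$ is the empirical distribution of $\sigma^{l-1}$ over $\mathcal W_l(c)$. Let $\Sigma_l=\sigma^l(\mathcal C)$. Fix a level $q$ with $1\le q<d$.

⋄ **$n$-grams.** If $w_1=\dots=w_q=2$, induction shows that for $l\le q$ the pattern $\sigma^l(c)$ is equivalent to the last $l+1$ tokens of $c$, or to all of $c$ if it is shorter. Later blocks may use full attention.

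⋄ **Whole contexts.** If $w_1=w_2=T$, then $\sigma^1(c)$ determines the last token and, through the frequency of the start token, the length. Hence $\sigma^2(c)$ determines $c$.

A *table* $u$ assigns a vector $u_\sigma\in\mathbb R^V$ to each pattern of level at most $q$. It predicts the logits $u(c)=\sum_{l\le q}u_{\sigma^l(c)}$, and $\mathcal L(u)$ denotes its cross-entropy under $\mathcal D$. It has *size at most* $D\ge1$ if
$$\max_\sigma\|u_\sigma\|_2^2+\frac1m\sum_\sigma\|u_\sigma\|_2^2\le D^2.\tag{2}$$

A *lookup rule* assigns one token to each of at most $s$ patterns of one level $l\le q$. Its *miss rate* $\tau$ is the probability that it gives no answer or a wrong one. Viewed as a table of standard basis vectors, it has size at most $\sqrt{1+s/m}$.

Throughout,
$$w=\max_{l\le q}w_l,\qquad\mathsf P=w\log(NVm),\qquad\Lambda=\mathsf P^{C},$$
where $C$ is a sufficiently large constant depending only on $d$ and $H$. The notations $\tilde O$ and $\tilde\Omega$ in our results hide powers of $\mathsf P$. The distribution and the table are fixed before the initialization is drawn. The algorithm never sees the table.

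### 4.3 Smoothness and convergence

**Theorem 1.** *Fix $\mathcal D$ and a lookup rule with at most $s$ entries and miss rate $\tau$. Put*
$$D=\sqrt{1+s/m},\qquad R=(64\Lambda^2D)^{-3},\qquad L^0=64\alpha^2\Lambda^2\tau,\qquad L^1=32\alpha\Lambda^3D.$$
*Suppose $m\ge(64\Lambda^2D)^2$. With probability at least $1-1/m$, the following hold for each layer $i$ among $W^{\rm up}_{q+1},\dots,W_d^{\rm up}$ and all $X,Y$ within distance $R$ of $X^0$. First,*
$$\mathcal E(X)\le4\tau+\frac{2\Lambda D}{\alpha}\|\nabla_if(X)\|_{(i)\star}.\tag{3}$$
*Second, if $\frac1{2L^1}\le\|X-Y\|\le\frac1{2\alpha\Lambda}$, then*
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le\big(L^0+L^1\|\nabla_if(X)\|_{(i)\star}\big)\|X-Y\|.\tag{4}$$

The width condition holds when $m\ge2^{13}\Lambda^4$ and $s\le m^2/(2^{13}\Lambda^4)$. The left side of (4) sums over all layers. Each lookup rule gives a valid pair $(L^0,L^1)$, and a larger rule can lower $L^0$ at the price of a larger $L^1$.

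**Theorem 2.** *On the event of Theorem 1, run deterministic Gluon with $t=1/L^1$. If $\alpha\ge2^{13}\Lambda^3D^2K$, then*
$$\frac1K\sum_{k=0}^{K-1}\mathcal E(X^k)\le8\tau+128\Lambda^4\log V\cdot\frac{1+s/m}{K}.$$

**When $L^0$ vanishes.** Take full causal attention, $d\ge3$, and a corpus of $n$ contexts with one continuation each. Width $\tilde O(\sqrt n)$ suffices to take $s=n$ and $\tau=0$. Then $L^0=0$, and error $\varepsilon$ is reached in $\tilde O((1+n/m)/\varepsilon)$ steps.

**Zipf's law.** Suppose each pattern of some level determines the next token, and the $j$-th most frequent one has probability proportional to $j^{-a}$, for a fixed $a>1$. Storing the top $s$ patterns gives $\tau=O(s^{1-a})$. Take $s$ near $(mK)^{1/a}$, capped by the width condition. With $\alpha$ as in Theorem 2, the error is
$$\tilde O\Big((mK)^{-\frac{a-1}a}+K^{-1}+m^{-2(a-1)}\Big).$$
For gradient descent on a linear bigram model with square loss, Kunstner and Bach [15] find the rate $K^{-(a-1)/a}$. Our first term has the same exponent, with $mK$ in place of $K$.

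**Proposition 3.** *Let $m\ge\Lambda$. Let $\mathcal D$ be uniform on $s$ contexts with distinct level-$q$ patterns, each given an independent uniform label. Then a lookup rule with $s$ entries has $\tau=0$. With probability at least $3/4-1/m$, we have $\mathcal E(X^0)\ge1/2$ and, for every block matrix $i$,*
$$\|\nabla_if(X^0)\|_F\le4\alpha\Lambda/\sqrt s,\qquad\|\nabla_if(X^0)\|_{(i)\star}\le4\alpha\Lambda\sqrt{m/s}.$$

For $s\ge m$, the factor $D$ in (3) is therefore optimal up to powers of $\Lambda$. With the Frobenius norm it would have to be about $\sqrt s$.

### 4.4 Stochastic case

Natural text has positive entropy, so we want a bound on cross-entropy with leading constant one.

**Theorem 4.** *Fix $\mathcal D$, a table $u$ of size at most $D$, and $\varepsilon\in(0,1)$. Suppose $m\ge\max(\Lambda,D^2/\varepsilon^4)$ and $\alpha\ge\Lambda^4D^4/\varepsilon^7$. Run Algorithm 1 with*
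$$B\ge\frac{(1-\beta)(m+V)D^2}{\varepsilon^4},\qquad K\ge\frac{D^2}{(1-\beta)\varepsilon^3},\qquad t=\frac D{\alpha\varepsilon K}.$$
*With probability at least $1-1/m$ over the initialization,*
$$\mathbb E f(X^K)\le\mathcal L(u)+70\Lambda^2\varepsilon,$$
*where the expectation is over the minibatches.*

Any fixed momentum is allowed if the batch is large enough, and any batch size is allowed if the momentum is close enough to one.

Consider a log-linear $n$-gram model with $s$ nonzero weights, in which the weights and their number per pattern are polylogarithmic. Then $D^2=\tilde O(1+s/m)$. When $s\le m$, any fixed excess loss is reached in $\tilde O(1)$ steps from $\tilde O(m+V)$ samples. The number of contexts enters only through $\log N$.

## 5 Conclusion and future work

Near a random initialization, a transformer satisfies a coupled $(L^0,L^1)$ inequality. The constant $L^0$ measures what a table fails to predict, and $L^1$ measures the spectral norm needed to store that table. The same construction turns Gluon's descent estimates into loss guarantees.

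The results have limits. The iterates stay in a small ball, so the proofs do not describe learned attention patterns or rich feature learning. The exponent in $\Lambda$ is large and grows with depth, and we do not claim to predict the numerical constants fitted in [22]. Inequality (4) uses the gradient of an up-projection, and we have not proved it with a query or key gradient on the right. Tied embeddings and inexact LMOs also remain to be treated.

## A Auxiliary lemmas

Write $a\lesssim b$ for $a\le\mathsf P^{C'}b$, with $C'$ depending only on $d$ and $H$. The symbol $\eta$ denotes any quantity with $|\eta|\lesssim m^{-1/2}$. We assume $m\ge\mathsf P^{C_0}$ and choose $C_0$ last, so that each $\eta$ is negligible next to the finitely many quantities shown to be $\gtrsim1$.

"With high probability" (whp) means with failure probability at most $(NVm)^{-a}$, for a constant $a$ as large as we need. We use union bounds over polynomially many contexts, tokens and coordinates without comment. At the end we choose $\Lambda$ to exceed $\mathsf P^{C_0}$, $p$, $\log V$ and all implicit factors. For a single vector or matrix, $\|\cdot\|$ is the Euclidean or spectral norm.

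We use three standard facts.

**(F1)** [26] Let $G$ be $m\times m$ with independent $\mathcal N(0,1/m)$ entries, and let $u,v$ be fixed. Then whp $\|G\|\le3$, $\langle u,Gv\rangle=\eta\|u\|\|v\|$ and $\langle Gu,Gv\rangle=\langle u,v\rangle+\eta\|u\|\|v\|$.

**(F2)** [10, 11] For $k\ge2$, a Gaussian polynomial $Q$ of degree $r$ satisfies $\|Q\|_{L^k}\le k^{r/2}\|Q\|_{L^2}$. Independent copies $Z_a$ of $Z$ satisfy $\|\frac1m\sum_aZ_a-\mathbb EZ\|_{L^k}=O(\sqrt{k/m})\|Z\|_{L^k}$. Taking $k$ of order $\log(NVm)$ turns these into whp bounds.

**(F3)** Let $\xi_1,\dots,\xi_m$ be independent copies of a vector $\xi$ of dimension at most $\max(N,m)$, with $\|\xi\|^2\le b$ whp. Then whp
$$\Big\|\frac1m\sum_a\xi_a\xi_a^\top\Big\|\lesssim\|\mathbb E\xi\xi^\top\|+\frac bm.$$
This is the matrix Chernoff bound [25] applied to $\xi\mathbf 1\{\|\xi\|^2\le b\}$.

### A.1 The initial network

At initialization, attention is uniform. Thus $a_c^l=W_l^V\mu_c^l$, where $\mu_c^l$ is the average of $\bar x_{c'}^{l-1}$ over $\mathcal W_l(c)$. By induction, $r_c^l$ and $x_c^l$ depend on $c$ only through $\sigma^l(c)$.

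Reveal the matrices in forward order. Each sublayer replaces a stream $x_c$ by $x_c^+=x_c+G\psi_c$, where $G$ is a fresh Gaussian matrix and $\psi_c$ is already determined. Whp both $x_c$ and $\psi_c$ have bounded norm. By (F1), for any vector $v$ determined before $G$,
$$\langle v,x_c^+\rangle=\langle v,x_c\rangle+\eta\|v\|,\qquad\langle x_c^+,x_{c'}^+\rangle=\langle x_c,x_{c'}\rangle+\langle\psi_c,\psi_{c'}\rangle+\eta.\tag{5}$$

**Lemma 1.** *Whp, for all $c,c'$ and $l$,*
$$\|x_c^l\|^2=1+\tfrac{3l}2+\eta,\qquad\|r_c^l\|^2=\tfrac12+\tfrac{3l}2+\eta,\qquad\|\mu_c^l\|\gtrsim1,\qquad\|a_c^l\|\gtrsim1,$$
*and $\langle\bar a_c^l,\bar a_{c'}^l\rangle=\langle\bar\mu_c^l,\bar\mu_{c'}^l\rangle+\eta$.*

*Proof.* An attention sublayer has $\|\psi_c\|=1$, and a ReLU sublayer has $\|\psi_c\|^2=\frac12+\eta$. With (5), this gives the norms of the streams.

Distinct rows of $E$ have inner product $\eta$, so $\langle x_c^0,\mu_c^1\rangle\ge1/w+\eta$. For later blocks put $e=W_1^{\rm dn}\mathbf 1/\sqrt m$. By (F1) and (F2), $\langle e,x_c^1\rangle=(2\pi)^{-1/2}+\eta$ for all $c$. By (5), the same holds for every later stream. Hence $\langle e,\mu_c^l\rangle\gtrsim1$ for $l\ge2$. The claims about $a_c^l$ follow from (F1) applied to $W_l^V$. ∎

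**Lemma 2 (linear probes for patterns).** *For each $l\le q$ there are unit vectors $v_\sigma$, $\sigma\in\Sigma_l$, determined by $E$ and the first $l$ blocks, and a deterministic $\kappa_l\gtrsim1$, such that whp:*

1. *$\langle v_\sigma,x\rangle=\kappa_l\mathbf 1\{\sigma^l(c)=\sigma\}+\eta$ when $x$ is $x_c^l$ or any later stream of $c$.*
2. *$\langle v_\sigma,v_{\sigma'}\rangle=\eta$ for $\sigma\ne\sigma'$.*
3. *For weights $\lambda_\sigma$ fixed in advance, $\|\sum_\sigma\lambda_\sigma^2v_\sigma v_\sigma^\top\|\lesssim\max_\sigma\lambda_\sigma^2+\frac1m\sum_\sigma\lambda_\sigma^2$.*

*Proof.* By (5), it suffices to prove item 1 for $x=x_c^l$. For $l=0$, take the normalized rows of $E$ and $\kappa_0=1$. Item 3 is (F3) with $\xi_a=(\lambda_\sigma\sqrt mE_{\sigma a})_\sigma$. Now let $l\ge1$ and assume the lemma for $l-1$.

*Separation.* Suppose $\sigma^l(c)\ne\sigma^l(c')$. By (5) and Lemma 1,
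$$\|r_c^l\pm r_{c'}^l\|^2=\|x_c^{l-1}\pm x_{c'}^{l-1}\|^2+\|\bar\mu_c^l\pm\bar\mu_{c'}^l\|^2+\eta.$$
Testing against the probe of $\sigma^{l-1}(c)$ shows that the first term is $\gtrsim1$ for the plus sign. The same holds for the minus sign if $\sigma^{l-1}(c)\ne\sigma^{l-1}(c')$.

In the remaining case, $P_c^l\ne P_{c'}^l$. We may assume $\|\mu_c^l\|\le\|\mu_{c'}^l\|\le1$. Both distributions have denominators at most $w$, so some $\varsigma\in\Sigma_{l-1}$ satisfies $P_c^l(\varsigma)\ge P_{c'}^l(\varsigma)+w^{-2}$. With $\kappa=\kappa_{l-1}/\sqrt{1+3(l-1)/2}$,
$$\langle v_\varsigma,\bar\mu_c^l-\bar\mu_{c'}^l\rangle=\kappa\left(\frac{P_c^l(\varsigma)}{\|\mu_c^l\|}-\frac{P_{c'}^l(\varsigma)}{\|\mu_{c'}^l\|}\right)+\eta\ge\frac\kappa{w^2}+\eta.$$
In all cases, $|\langle\bar r_c^l,\bar r_{c'}^l\rangle|\le1-\gamma$ for a deterministic $\gamma\in(0,1)$ with $\gamma\gtrsim1$.

*Construction.* Set $\omega^2=8\log(NVm)/\gamma$. Writing $r_\sigma^l$ for the common stream of a pattern, define
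$$\chi_\sigma=-m^{-1/2}\cos\big(\omega\sqrt m\,W_l^{\rm up}\bar r_\sigma^l\big),\qquad v_\sigma=\overline{W_l^{\rm dn}\chi_\sigma},$$
with the cosine taken entrywise. Standard Gaussians $g,g'$ with correlation $\rho$ satisfy
$$\mathbb E\cos\omega g\cos\omega g'=\tfrac12\big(e^{-\omega^2(1-\rho)}+e^{-\omega^2(1+\rho)}\big),\qquad\mathbb E[\cos\omega g\mid g']=e^{-\omega^2(1-\rho^2)/2}\cos\omega\rho g'.$$
If $|\rho|\le1-\gamma$, both have absolute value at most $(NVm)^{-4}$. Repeated integration by parts on $(0,\infty)$ gives
$$\nu:=-\mathbb E[\phi(g)\cos\omega g]=(2\pi)^{-1/2}\omega^{-2}+O(\omega^{-3})\gtrsim1.$$
By (F2),
$$\langle\chi_\sigma,\chi_{\sigma'}\rangle=\tfrac12\mathbf 1\{\sigma=\sigma'\}+\eta,\qquad\langle\chi_\sigma,\phi(W_l^{\rm up}\bar r_{\sigma'}^l)\rangle=\nu\mathbf 1\{\sigma=\sigma'\}+\eta.$$
Applying (F1) to $W_l^{\rm dn}$ proves items 1 and 2, with $\kappa_l=\sqrt2\nu$.

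For item 3, apply (F3) to $\xi_a=(\lambda_\sigma\sqrt m\chi_{\sigma,a})_\sigma$. Its squared norm is at most $\sum_\sigma\lambda_\sigma^2$. By Gershgorin's theorem, its second-moment matrix has norm at most $2\max_\sigma\lambda_\sigma^2$. This bounds $\|\sum_\sigma\lambda_\sigma^2\chi_\sigma\chi_\sigma^\top\|$, and passing to $v_\sigma$ costs a constant factor. ∎

### A.2 The Jacobian

Let $J_c(X)$ be the Jacobian of $F_c$ computed by backpropagation. For a parameter direction $\Delta$, let $[\![\Delta]\!]$ be the maximum of the spectral norms of its block matrices and the Euclidean norms of the rows of its $E$ and $A$ parts. Then $[\![\Delta]\!]\le\|\Delta\|$ and $[\![\Delta]\!]\le\|\Delta\|_F$.

**Lemma 3.** *Whp, for all $R\le\Lambda^{-3}$, all $X$ with $\|X-X^0\|\le R$, and all $c$ and $\Delta$,*
$$\|J_c(X)\Delta\|_\infty\le\Lambda[\![\Delta]\!],\qquad\|(J_c(X)-J_c(X^0))\Delta\|_\infty\le\zeta[\![\Delta]\!],$$
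*where $\zeta:=\Lambda(R^{1/3}+m^{-1/2})$.*

*Proof.* Measure a family of streams by its largest Euclidean norm. The network is a composition of a bounded number of maps of four kinds:

- multilinear maps of bounded norm;
- normalization of vectors of length $\gtrsim1$ (Lemma 1);
- softmax, whose first two derivatives from $\ell_\infty$ to $\ell_1$ are bounded independently of the window;
- ReLU, which is 1-Lipschitz.

The initial block matrices and the rows of $E$ and $A$ have norm at most 3. Induction over these maps shows that every intermediate vector moves by $\lesssim R$, every denominator stays $\gtrsim1$, and every forward derivative has norm $\lesssim[\![\Delta]\!]$. This gives the first claim. It also shows that replacing the smooth factors in the chain rule by their initial values changes $J_c(X)\Delta$ by $\lesssim R[\![\Delta]\!]$. It remains to replace the ReLU gates.

For each block and context, the initial vector $g=\sqrt mW_l^{\rm up}\bar r_c^l$ is standard Gaussian. Whp it has $\lesssim1+\delta m$ entries in $[-\delta,\delta]$, for all dyadic $\delta\in[1/m,1]$ and hence for all $\delta\le1$. Its change has squared norm $\lesssim mR^2$, so $\lesssim mR^2/\delta^2$ entries move by more than $\delta$. With $\delta=R^{2/3}$, the number of changed gates is $\lesssim1+mR^{2/3}$.

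Replace the gates one block at a time, starting with the last. The change in output $v$ caused by block $l$ is
$$\sum_{c'}\big\langle T_{c,c'}^\top A_v,\,(\Gamma_{c'}-\Gamma_{c'}^0)\dot b_{c'}\big\rangle.$$
Here $\Gamma_{c'}$ and $\Gamma^0_{c'}$ are the current and initial gate matrices, and $\dot b_{c'}$ is a forward derivative of norm $\lesssim[\![\Delta]\!]$. The matrix $T_{c,c'}$ is the initial derivative of $\bar x_c^d$ with respect to the ReLU outputs of block $l$ at the prefix $c'$.

Initial attention averages with fixed weights summing to one, so $\sum_{c'}\|T_{c,c'}\|\lesssim1$. These matrices are independent of the initial row $A_v$, so whp $\|T_{c,c'}^\top A_v\|_\infty\lesssim\|T_{c,c'}\|/\sqrt m$. Cauchy–Schwarz on the changed gates bounds the display by $\lesssim(m^{-1/2}+R^{1/3})[\![\Delta]\!]$. ∎

### A.3 Storing a table in one matrix

**Lemma 4.** *Fix a table $u$ of size at most $D$ and a block $j>q$. Whp there is a direction $U$, supported on $W_j^{\rm up}$, such that*
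$$\|U\|\le\Lambda D,\qquad\|J_c(X^0)U-u(c)\|_\infty\le\Lambda D/\sqrt m\quad\text{for all }c\in\mathcal C.$$

*Proof.* By linearity, we may treat one level $l$ at a time. Discard the vectors with $\|u_\sigma\|\le D/\sqrt m$, which stays within the allowed error. By (2), the set $S$ of remaining patterns has $|S|\le m^2$.

Put $\vartheta_\sigma=A^\top u_\sigma$. Whp
$$\|\vartheta_\sigma\|\le2\|u_\sigma\|,\qquad\langle A_v,\vartheta_\sigma\rangle=u_{\sigma,v}+\eta D.$$
Condition on $A$ and on all matrices preceding $W_j^{\rm up}$. Write the rows of $W_j^{\rm up}$ as $g_a/\sqrt m$ and the columns of $W_j^{\rm dn}$ as $o_a/\sqrt m$. The $g_a$ and $o_a$ are independent standard Gaussian vectors.

Let $h_5$ be the fifth orthonormal Hermite polynomial. For unit vectors $v,v'$,
$$\mathbb E\,h_5(\langle g,v\rangle)h_5(\langle g,v'\rangle)=\langle v,v'\rangle^5,\qquad\mathbb E\,h_5(\langle g,v\rangle)\mathbf 1\{\langle g,v'\rangle>0\}=c_5\langle v,v'\rangle^5,$$
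where $c_5=3/\sqrt{240\pi}$. Let $\tilde U$ have rows $\xi_a/\sqrt m$, where
$$\xi_a=\sum_{\sigma\in S}\langle o_a,\vartheta_\sigma\rangle\,h_5(\langle g_a,v_\sigma\rangle)\,v_\sigma.$$

*Spectral norm.* We have
$$\mathbb E\xi\xi^\top=\sum_{\sigma,\sigma'\in S}\langle\vartheta_\sigma,\vartheta_{\sigma'}\rangle\langle v_\sigma,v_{\sigma'}\rangle^5\,v_\sigma v_{\sigma'}^\top.$$
Divide each coefficient by $\|u_\sigma\|\|u_{\sigma'}\|$. By item 2 of Lemma 2, the resulting symmetric matrix has absolute row sums $\lesssim1+m^2m^{-5/2}\lesssim1$. Therefore
$$\mathbb E\xi\xi^\top\preceq\mathsf P^{C'}\sum_\sigma\|u_\sigma\|^2v_\sigma v_\sigma^\top,\qquad\text{and so}\qquad\|\mathbb E\xi\xi^\top\|\lesssim D^2,\tag{6}$$
by item 3 of Lemma 2 and (2). Each coordinate of $\xi$ is a Gaussian polynomial of degree at most six. Hence (F2) gives $\|\xi\|^2\lesssim mD^2$ whp, and (F3) gives $\|\tilde U\|\lesssim D$.

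*Effect on block $j$.* Let $\dot x_c$ be the derivative of $x_c^j$ in the direction $\tilde U$. Then $\langle A_v,\dot x_c\rangle=\frac1m\sum_aZ_a$, where
$$Z_a=\langle A_v,o_a\rangle\,\mathbf 1\{\langle g_a,\bar r_c^j\rangle>0\}\,\langle\xi_a,\bar r_c^j\rangle.$$
Put $\kappa=\kappa_l/\sqrt{(1+3j)/2}$. Item 1 of Lemma 2 gives
$$\mathbb EZ_a=c_5\sum_{\sigma\in S}\langle A_v,\vartheta_\sigma\rangle\langle v_\sigma,\bar r_c^j\rangle^6=c_5\kappa^6u(c)_v+\eta D,$$
because the patterns other than $\sigma^l(c)$ contribute $\lesssim m^2m^{-3}D$ in total. By (6), $\mathbb E\langle\xi_a,\bar r_c^j\rangle^2\lesssim D^2$. Hölder's inequality and (F2) give $\|Z_a\|_{L^k}\lesssim k^{7/2}D$. A second use of (F2) shows that whp
$$\langle A_v,\dot x_c\rangle=c_5\kappa^6u(c)_v+\eta D.\tag{7}$$

*Effect on the output.* Each later sublayer adds $G\dot\psi_c$ to $\dot x_c$. Here $\|\dot\psi_c\|\lesssim D$, and the output matrix $G$ is independent of the pair $(A,\dot\psi_c)$. By (F1), equation (7) also holds for the derivative of the last stream. For that stream,
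$$(J_c(X^0)\tilde U)_v=\frac{\langle A_v,\dot x_c\rangle-\langle A_v,\bar x_c^d\rangle\langle\bar x_c^d,\dot x_c\rangle}{\|x_c^d\|}.$$
The head is independent of $\bar x_c^d$, so $\langle A_v,\bar x_c^d\rangle=\eta$. By Lemma 1, the direction $U=\sqrt{1+3d/2}\;\tilde U/(c_5\kappa^6)$ has the required properties. ∎

Combining Lemmas 3 and 4, and using $\zeta\ge m^{-1/2}$, we obtain
$$\|J_c(X)U-u(c)\|_\infty\le2\zeta\Lambda D\qquad\text{whenever }\|X-X^0\|\le R.\tag{8}$$

### A.4 The loss

**Lemma 5.** *On the event of Lemma 3, let $X,Y$ lie within distance $R\le\Lambda^{-3}$ of $X^0$, and let $\theta\ge\alpha\|X-Y\|$. Then*
$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle-4\zeta\theta.\tag{9}$$
*If $\Lambda\theta\le1/2$, then also*
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+(4\zeta\theta+4\Lambda^2\theta^2)\,\mathcal E(X),\tag{10}$$
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le\alpha(4\zeta+8\Lambda^2\theta)\,\mathcal E(X).\tag{11}$$
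*With $\mathcal E(X)$ replaced by $1$, inequalities (10) and (11) hold for every $\theta\ge\alpha\|X-Y\|$.*

*Proof.* Along the segment from $X$ to $Y$, each preactivation is Lipschitz and has derivative zero almost everywhere on its zero set. The chain rule therefore holds almost everywhere on the segment. With $\delta=z_c(Y)-z_c(X)$, Lemma 3 gives
$$\|\delta\|_\infty\le\Lambda\theta,\qquad\|\delta-\alpha J_c(X)(Y-X)\|_\infty\le2\zeta\theta.$$
Write $\pi=\pi_c(X)$. The sample gradient is $\alpha J_c(X)^\top(\pi-e_y)$, and $\|\pi-e_y\|_1=2(1-\pi_y)$. Convexity of the loss in the logits gives (9).

Suppose $\|\delta\|_\infty\le1/2$. The inequalities $\log x\le x-1$ and $e^x\le1+x+x^2$ for $|x|\le1$ bound the change in the sample loss:
$$\log\sum_v\pi_ve^{\delta_v-\delta_y}\le\langle\pi-e_y,\delta\rangle+4(1-\pi_y)\|\delta\|_\infty^2.$$
This gives (10). Next,
$$\|\pi_c(Y)-\pi\|_1\le2\sum_{v\ne y}\pi_v\big(e^{2\|\delta\|_\infty}-1\big)\le8(1-\pi_y)\|\delta\|_\infty.$$
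The difference of the sample gradients is $\alpha$ times
$$(J_c(X)-J_c(Y))^\top(\pi-e_y)+J_c(Y)^\top(\pi-\pi_c(Y)),$$
which gives (11).

For the last claim, the Taylor remainder of log-sum-exp is always at most $\frac12\|\delta\|_\infty^2$. If $\Lambda\theta>1/2$, the gradient bound follows from $\|\nabla f\|_\star\le2\alpha\Lambda$. ∎

## B Remarks on the theoretical results

**The multiplier $\alpha$.** In Scion's units, the head is $\alpha A/\sqrt m$ and acts on $\sqrt m\,\bar x_c^d$. Our common radius $t$ then corresponds to radius $\alpha t$ for the head and $t$ for the block matrices. Thus $\alpha$ is the ratio of these two radii, which equals 60 in the NanoGPT run of [22]. For $s\le m$ and fixed accuracy, our theorems allow $\alpha=\tilde O(1)$. This is the maximal-update scale [17] up to powers of $\mathsf P$. Larger tables require a larger $\alpha$.

**Centering.** Whp $\|F_c(X^0)\|_\infty\le\Lambda/\sqrt m$. Removing the subtraction of $F_c(X^0)$ therefore changes each loss value by at most $2\alpha\Lambda/\sqrt m$. The proofs of Theorems 1, 2 and 4 use centering only to bound the loss at $X^0$ and at the comparison point. It can be dropped at negligible cost when $\alpha\Lambda\ll\sqrt m$.

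## C Deterministic case

**Proof of Theorem 1.** The choice of $R$ and the width condition give $\zeta\le1/(32\Lambda D)$. Apply Lemma 4 to the lookup table and layer $i$. By (8), $J_c(X)U$ is within $1/16$ of $u(c)$ in $\ell_\infty$.

The quantity $\langle e_y-\pi_c,u(c)\rangle$ equals $1-\pi_{c,y}$ when the rule is correct. On a miss it is at least $-(1-\pi_{c,y})$. Hence
$$\frac{\Lambda D}\alpha\|\nabla_if(X)\|_{(i)\star}\ge\mathbb E\langle e_y-\pi_c,J_c(X)U\rangle\ge\mathcal E(X)-2\tau-\tfrac18\mathcal E(X),$$
which implies (3).

For (4), put $\theta=\alpha\|X-Y\|$. The lower bound on $\|X-Y\|$ gives $4\zeta\le8\Lambda^2\theta$. By (11), the left side of (4) is at most $16\alpha^2\Lambda^2\mathcal E(X)\|X-Y\|$. Substituting (3) finishes the proof. ∎

**Proof of Theorem 2.** The condition on $\alpha$ is equivalent to $Kt\le R$, so all iterates stay in the ball. Put $\theta=\alpha t=1/(32\Lambda^3D)$. Then $4\zeta+4\Lambda^2\theta\le1/(4\Lambda D)$. By the LMO step and (3),
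$$\langle\nabla f(X^k),X^{k+1}-X^k\rangle=-t\|\nabla f(X^k)\|_\star\le-\frac\theta{2\Lambda D}\big(\mathcal E(X^k)-4\tau\big).$$
Inequality (10) now gives
$$f(X^{k+1})\le f(X^k)-\frac\theta{4\Lambda D}\big(\mathcal E(X^k)-8\tau\big).$$
Sum over $k$, and use $f(X^0)=\log V$ and $f\ge0$. ∎

**Proof of Proposition 3.** At $X^0$ the prediction is uniform, so $\mathcal E(X^0)=1-1/V$. Condition on an initialization satisfying Lemma 3. The $s$ sample gradients are independent, have mean zero, and have Frobenius norm at most $2\alpha\Lambda$. Thus $\mathbb E\|\nabla f(X^0)\|_F^2\le4\alpha^2\Lambda^2/s$, and Markov's inequality gives the first bound. The second follows because the nuclear norm of an $m\times m$ matrix is at most $\sqrt m$ times its Frobenius norm. ∎

## D Stochastic case

**Proof of Theorem 4.** Put $\varepsilon_1=\varepsilon^2/D$, $R=(\varepsilon_1/\Lambda)^3$ and $\theta=\alpha t$. The hypotheses give
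$$\zeta\le2\Lambda\varepsilon_1,\qquad\frac\theta{1-\beta}\le\varepsilon_1,\qquad K\theta\varepsilon_1=\varepsilon,\qquad\alpha R\ge\frac{\Lambda D}\varepsilon.$$
Take $U$ from Lemma 4 and let $X^*=X^0+U/\alpha$. This point and all iterates lie within distance $R$ of $X^0$, for every draw of the minibatches. Integrating (8), and using that the loss is 2-Lipschitz in $\ell_\infty$, gives
$$f(X^*)\le\mathcal L(u)+4\zeta\Lambda D\le\mathcal L(u)+8\Lambda^2\varepsilon.\tag{12}$$

*Descent.* Define
$$G^k=\nabla f(X^k)/\alpha,\qquad e_k=\|M^k/\alpha-G^k\|_\star,\qquad\Delta_k=f(X^k)-f(X^*),\qquad\rho_k=\Lambda D+k\theta.$$
The LMO step and (10), with $\mathcal E$ replaced by 1, give
$$\Delta_{k+1}\le\Delta_k-\theta\|G^k\|_\star+\theta(2e_k+4\zeta+4\Lambda^2\theta).$$
Since $\alpha\|X^k-X^*\|\le\rho_{k+1}$, inequality (9) gives $\|G^k\|_\star\ge\Delta_k/\rho_{k+1}-4\zeta$. Therefore
$$\rho_{k+1}\Delta_{k+1}\le\rho_k\Delta_k+\rho_{k+1}\theta(2e_k+8\zeta+4\Lambda^2\theta).$$
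Sum over $k$ and divide by $\rho_K$. Using $\Delta_0\le\log V\le\Lambda$ and $\rho_0/\rho_K\le\Lambda\varepsilon$, we get
$$\Delta_K\le21\Lambda^2\varepsilon+2\theta\sum_{k<K}e_k.\tag{13}$$

*Momentum.* Unrolling the recursion gives
$$\frac{M^k}\alpha-G^k=-\beta^{k+1}G^k+(1-\beta)\sum_{j\le k}\beta^{k-j}(G^j-G^k)+(1-\beta)\sum_{j\le k}\beta^{k-j}\Big(\frac{g^j}\alpha-G^j\Big).$$
The first term has dual norm at most $2\Lambda\beta^{k+1}$. By (11), with $\mathcal E$ replaced by 1, the second has dual norm at most
$$4\zeta+\frac{8\Lambda^2\theta}{1-\beta}\le16\Lambda^2\varepsilon_1.$$

The third term is a sum of martingale differences, which are orthogonal in the Frobenius inner product. By Lemma 3, each sample gradient has Frobenius norm at most $2\alpha\Lambda$. The mean squared Frobenius norm of this term is therefore at most $4\Lambda^2(1-\beta)/B$. Since $\|G\|_\star\le\sqrt{p(m+V)}\,\|G\|_F$, its expected dual norm is at most $2\Lambda\sqrt p\,\varepsilon_1\le2\Lambda^2\varepsilon_1$.

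It follows that
$$2\theta\sum_{k<K}\mathbb Ee_k\le\frac{4\Lambda\theta}{1-\beta}+36\Lambda^2K\theta\varepsilon_1\le40\Lambda^2\varepsilon.$$
Together with (12) and (13), this gives $\mathbb Ef(X^K)\le\mathcal L(u)+70\Lambda^2\varepsilon$. ∎
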